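# Tight Limits on Weighted Stabilization of Matching Games by Edge Addition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network is stable if its matching game has a non-empty core. Ito, Kakimura, Kamiyama, Kobayashi and Okamoto showed how to stabilize a network with the fewest new edges in polynomial time, and proved that the problem is **NP**-hard when new edges have costs. We determine how well the latter problem can be approximated, assuming **P** ≠ **NP**. If all costs lie in $[1,W]$, their algorithm has ratio $W$ without reading the costs. We prove that, for every fixed $W>1$, no polynomial-time algorithm has a smaller constant ratio, even on connected planar graphs of maximum degree three. With unrestricted costs, even ratio $2^{\mathrm{poly}(|V|)}$ is impossible. If a new edge costs the distance between its ends in the network, the exact threshold on graphs of diameter at most $2D$ is $D$, for every integer $D\ge 2$. The threshold $W$ also holds on general graphs for vertex removal, and for vertex addition with attachment costs. In contrast, a cheapest edge-addition stabilizer among those of minimum size can be found in polynomial time.

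## 1. INTRODUCTION

In many markets, each participant can close one deal with one of its acquaintances. Such a market need not settle. Suppose that three firms know each other, and any two can earn one unit together. However the unit is shared, the firm left out can make a better offer to one of the other two. An organizer can repair this by introducing a fourth firm to one of the three. Introductions take effort, and some take more than others, so the organizer looks for the cheapest ones that suffice.

Formally, the players of a *matching game* are the vertices of a graph $G=(V,E)$, and the value of a coalition is the maximum size of a matching inside it. The graph is *stable* if this game has a non-empty core. The same graphs are those on which the bargaining game of Kleinberg and Tardos [14] has a stable outcome. A modification that makes a graph stable is a *stabilizer*.

Ito et al. [13] introduced stabilization by edge addition and by vertex addition. They found minimum-size stabilizers in polynomial time for both operations and for vertex removal. They also proved that edge addition and vertex removal are **NP**-hard when the operations have weights. As in their work, a weight here is always the cost of a modification, and every deal has value one.

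Their algorithms give an immediate guarantee for the weighted problems. Define the *spread* of a positive weight function as the ratio of its largest value to its smallest. If the spread is at most $W$, then a minimum-size stabilizer weighs at most $W$ times the optimum. We call this the *weight-blind algorithm*, and ask how much can be gained by looking at the weights.

**Our Results.**

In the worst case nothing can be gained, unless **P** = **NP**. For every fixed rational $W>1$, weighted edge addition is **NP**-hard to approximate within any constant smaller than $W$ (Section 3). This holds on connected planar graphs of maximum degree three, with ultrametric weights in $\{1,W\}$. The same reduction excludes ratio $2^{\mathrm{poly}(|V|)}$ when the weights are distances between points on a line. It also shows that the sandwich problem [10] for stable graphs is **NP**-complete.

One might hope for more when the weights reflect the network, so that an introduction costs the distance in $G$ between the two players. On graphs of diameter at most $2D$ the spread is then at most $D$. We prove that $D$ is the exact threshold for every integer $D\ge2$ (Section 4). Moreover, it is **NP**-complete to decide whether introductions between friends of friends can stabilize a network.

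A simpler reduction gives the threshold $W$ on general graphs for vertex removal, and for vertex addition in which attaching to a vertex has a cost (Section 5). Finally, weights can be used optimally to break ties among minimum-size edge-addition stabilizers (Section 6). Table 1 lists the bounds.

Table 1: Approximation ratios. The upper bounds follow from [13]. The last column is proved in this paper, for fixed $W>1$, $D\ge2$ and $\varepsilon>0$.

| Operation | Weights | Upper bound | **NP**-hard ratio |
|---|---|---|---|
| Edge addition | spread $\le W$ | $W$ | $W-\varepsilon$ |
| Edge addition | distances on a line | spread | $2^{\mathrm{poly}(\lvert V\rvert)}$ |
| Edge addition | distances in $G$, diameter $\le 2D$ | $D$ | $D-\varepsilon$ |
| Edge addition | distances in connected $G$ | $\lvert V\rvert/2$ | $\lvert V\rvert^{1-\varepsilon}$ |
| Vertex removal, vertex addition | spread $\le W$ | $W$ | $W-\varepsilon$ |

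**Relation to Earlier Hardness Results.**

To our knowledge, the only previous lower bound for weighted edge addition is the **NP**-hardness in [13], which leaves room for an approximation scheme. For vertex removal, Ahmadian, Hosseinzadeh and Sanità [1] independently obtained the unweighted algorithm and the weighted **NP**-hardness. They also gave LP-based approximation algorithms and integrality gaps.

Inapproximability is known for other operations and for richer games. Edge removal is as hard to approximate as vertex cover [5], and has no constant ratio when deals have different values [15]. Subsidizing existing edges has a logarithmic lower bound [6]. Vertex removal is hard to approximate when players have capacities [9]. See [4] for a survey.

**Relation to the Parity Obstruction.**

Ito et al. observed that a graph of odd order with a fractional perfect matching has no edge-addition stabilizer [13, Theorem 1]. Our two main reductions use a quantitative form of this obstruction. In a graph of odd order, some player stays unmatched whatever edges are bought. That player receives zero, its neighbors receive one, their partners receive zero, and so on. We build a gadget in which this chain reaction reaches all but $n$ of many outputs, and the $n$ exceptions can be chosen freely. No budget buys more exceptions, which is why one reduction serves all $W$.

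The gadget uses two classical devices: the representation of a uniform matroid by disjoint paths in a grid, and the translation of disjoint paths into matchings [12].

## 2. PRELIMINARIES

**Stable Outcomes.**

Graphs to be stabilized are simple. We write $[q]=\{1,\dots,q\}$, and $N(S)$ for the set of vertices with a neighbor in $S$. Let $\nu(G)$ and $\nu_f(G)$ be the matching number and the fractional matching number. Their difference $d(G)=\nu_f(G)-\nu(G)$ is a multiple of $1/2$.

A *stable outcome* is a pair $(M,y)$ of a matching $M$ and values $y\colon V\to[0,1]$ such that

- $y(u)+y(v)\ge1$ for every edge $\{u,v\}$, with equality on $M$;
- $y(v)=0$ for every vertex exposed by $M$.

The criterion $d(G)=0$ for stability and complementary slackness give the following.

PROPOSITION 1 ([7, 14]). *A graph is stable if and only if it has a stable outcome $(M,y)$. In that case, $(M',y)$ is a stable outcome for every maximum matching $M'$.*

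An *edge-addition stabilizer* is a set $F$ of non-edges such that $G+F$ is stable. A *vertex-removal stabilizer* is a set $X\subseteq V$ such that $G-X$ is stable.

PROPOSITION 2 ([13]). *If an edge-addition stabilizer exists, the minimum size of one is $\lceil d(G)\rceil$. The minimum size of a vertex-removal stabilizer is $2d(G)$. Existence can be decided, and both minima attained, in polynomial time.*

**Minimal Stabilizers.**

Let $F$ be an inclusion-minimal edge-addition stabilizer. We associate with it a maximum matching $M$ of $G+F$, the set $I$ of vertices exposed by some maximum matching of $G+F$, and the set $J=N(I)$.

LEMMA 1. *The set $I$ is independent. The matching $M$ matches $J$ into $I$, contains a perfect matching of $V\setminus(I\cup J)$, and exposes $|I|-|J|$ vertices. Moreover, $F\subseteq M$, and no edge of $F$ meets $I\cup J$.*

PROOF. Let $(M,y)$ be a stable outcome of $G+F$. For every maximum matching $M'$, the pair $(M',y)$ is a stable outcome of $G+F$, and hence of $G+(F\cap M')$. By minimality, $F\subseteq M'$. Thus no edge of $F$ meets $I$, and $N(I)$ is the same in $G$ and $G+F$.

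Since $y$ vanishes on $I$, this set is independent. By the Gallai–Edmonds theorem (see [16]), $M$ matches $J$ into $I$. So an edge of $F$ that meets $J$ would also meet $I$. The other claims follow because all exposed vertices lie in $I$. □

Define the *balance* of a vertex set $S$, or of a subgraph with vertex set $S$, by
$$\beta(S)=|S\cap J|-|S\cap I|.$$
We use three facts.

**(B1)** If $G[S]$ has a perfect matching, then $\beta(S)\ge0$. Indeed, an edge with one end in $I$ has the other in $J$.

**(B2)** An odd cycle of $G$ either avoids $I\cup J$ or has positive balance. Indeed, if it meets $I\cup J$ then it contains a vertex of $J$, and (B1) applies to the rest.

**(B3)** A path $v_1v_2\cdots v_{2L}$ of $G$ with balance zero and $v_1\in J$ lies in $I\cup J$. Indeed, each edge $\{v_{2i-1},v_{2i}\}$ has balance zero, so $v_2\in I$, then $v_3\in J$, and so on.

**Label Cover.**

An instance of LABEL COVER is an $r$-regular bipartite multigraph with $n$ *nodes* and $m=nr/2$ edges, called *constraints*. Note that $n$ is even. Each constraint $e$, with ends $x$ and $x'$, has a non-empty set of *allowed* pairs $(a,a')\in[q]^2$. An assignment $\sigma$ of elements of $[q]$ to the nodes *satisfies* $e$ if $(\sigma(x),\sigma(x'))$ is allowed.

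PROPOSITION 3 ([3, 8, 17]). *For every $\eta>0$ there are $q\ge2$ and $r_0$ such that it is **NP**-hard to distinguish satisfiable $r_0$-regular instances from those in which no assignment satisfies more than $\eta m$ constraints.*

The instances obtained from [8] are biregular. Replacing each node by as many copies as its degree, and joining all copies of adjacent nodes, makes them regular and preserves the satisfiable fraction.

A *label* is a pair $(x,a)$ of a node and an element of $[q]$. A set $\Lambda$ of labels *covers* $e$ if it contains $(x,a)$ and $(x',a')$ for some allowed pair $(a,a')$. An instance is *$(t,\alpha)$-sparse* if every set of at most $tn$ labels covers at most $\alpha m$ constraints. The next lemma is standard (cf. [2]).

LEMMA 2. *For all $t\ge1$ and $\alpha\in(0,1)$ there are $q\ge 2$ and $r_0$ such that, for every fixed multiple $r$ of $r_0$, it is **NP**-hard to distinguish satisfiable $r$-regular instances from $(t,\alpha)$-sparse ones.*

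PROOF. Put $\ell=\lceil 4t/\alpha\rceil$. Apply Proposition 3 with $\eta=\alpha/(2\ell^2)$, and repeat each constraint $r/r_0$ times. Consider a negative instance and a set $\Lambda$ of at most $tn$ labels. At most $tn/\ell$ nodes have more than $\ell$ labels in $\Lambda$, and they meet at most $2tm/\ell\le\alpha m/2$ constraints. Give each node a uniformly random one of its labels in $\Lambda$, if it has any. Every other covered constraint is satisfied with probability at least $1/\ell^2$. So there are at most $\ell^2\eta m=\alpha m/2$ of those. □

## 3. EDGE ADDITION

In this section and the next, a stabilizer means an edge-addition stabilizer. We state the main theorem without weights.

THEOREM 1. *Fix $\varepsilon\in(0,1)$. Suppose we are given a connected planar graph $G$ of maximum degree three, a set $P$ of pairwise disjoint non-edges, and a positive integer $k$ such that $G$ has a stabilizer of size $k$. It is **NP**-hard to distinguish the following cases.*

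1. *Some $k$ pairs of $P$ form a stabilizer.*
2. *Every stabilizer contains at least $(1-\varepsilon)k$ pairs outside $P$.*

We first describe the gadget that selects the labels.

### 3.1 Grids and the chooser

For integers $g\ge h\ge1$ and $\omega\ge1$, the *grid* $\Gamma(h,g,\omega)$ has a *minus vertex* $(i,j)^-$ and a *plus vertex* $(i,j)^+$ for each $i\in[h+\omega]$ and $j\in[g]$. It also has *sources* $s_1,\dots,s_h$. Its edges join

- $(i,j)^-$ and $(i,j)^+$, for all $i,j$ (the *cell edges*);
- $(i,j)^+$ and $(i+1,j)^-$, for $i<h+\omega$;
- $(i,j)^+$ and $(i,j+1)^-$, for $i\le h$ and $j<g$;
- $s_i$ and $(i,1)^-$, for $i\le h$.

The *ports* of column $j$ are the vertices $(i,j)^+$ with $i>h$. The *tail* of column $j$ is the path formed by $(h,j)^+$ and all $(i,j)^\pm$ with $i>h$.

The grid is connected and has maximum degree at most three. Its first $h$ rows form a piece of the hexagonal lattice, and the tails hang from the last of these rows. By bending the tails sideways, we obtain a plane drawing above a horizontal line, with the ports on the line in the order of their columns.

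LEMMA 3. *If one port is deleted from each of any $h$ distinct columns, the remaining grid has a perfect matching.*

PROOF. Let the columns be $j_1>\dots>j_h$. For each $i$, walk from $s_i$ along row $i$ to column $j_i$, and then down to the deleted port. These paths are disjoint. They alternate with respect to the cell edges, which cover everything except the sources. Switching along all the paths gives a matching that exposes exactly the $h$ ports. □

Given an instance of LABEL COVER, the *chooser* is $C=\Gamma(n+1,nq,r+q)$. Its columns are indexed by the labels, in lexicographic order. In each column we *reserve* $q$ ports.

Partition the nodes into $n/2$ couples. For each couple $\{x,x'\}$ and all $a,a'\in[q]$, form a *chooser pair* from reserved port number $a'$ of column $(x,a)$ and reserved port number $a$ of column $(x',a')$. These pairs are disjoint non-edges.

LEMMA 4. *For every assignment $\sigma$, there is a set $F_\sigma$ of $n/2$ chooser pairs such that $C+F_\sigma$ has a stable outcome with value $1/2$ on all ports of the columns $(x,\sigma(x))$.*

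PROOF. Call these $n$ columns *chosen*, and let $F_\sigma$ consist of the chooser pairs between them. Apply Lemma 3 to the $n$ ends of $F_\sigma$ and one port of another column. Adding $F_\sigma$ gives a matching $M$ that exposes only the latter port.

Give value $1/2$ to the chosen tails. Elsewhere, give value $1$ to minus vertices, and $0$ to plus vertices and sources. Every edge of $C$ either has an end of value $1$ or lies in a chosen tail, so the inequalities hold.

In a chosen column $j$, the vertices below row $n+1$ are even in number, and exactly one is covered by $F_\sigma$. Hence $M$ contains the only edge of $C$ leaving this set, which goes to $(n+1,j)^+$. So every edge of $M$ has end values $1/2,1/2$ or $0,1$. The exposed port has value $0$. □

LEMMA 5. *Let $G$ have odd order and contain $C$, and suppose that the vertices outside $C$ can be partitioned into edges and odd cycles of $G$. Let $F$ be a minimal stabilizer, and let $\Lambda$ be the set of labels whose column has a port outside $I$. Then $|\Lambda|\le n$, $\beta(V\setminus C)\le n$, and $M$ exposes at most $n+1$ vertices.*

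PROOF. The matching $M$ exposes $-\beta(V)$ vertices, so $\beta(V)\le-1$ by parity. Facts (B1) and (B2) give $\beta(V\setminus C)\ge0$. Applying (B1) to the cell edges gives $\beta(C)\ge-(n+1)$. Therefore
$$\beta(C)\le-1,\qquad \beta(V\setminus C)\le n,\qquad \beta(V)\ge-(n+1).$$
If $|\Lambda|\ge n+1$, take ports outside $I$ in $n+1$ distinct columns. Lemma 3 and (B1) then give $\beta(C)\ge0$, a contradiction. □

### 3.2 The reduction

PROOF OF THEOREM 1. Apply Lemma 2 with $t=1$ and $\alpha=\varepsilon^2/4$, and take $r\ge4(q+2)/\varepsilon$. Put $k=m+n/2$. The graph $G$ consists of the chooser and the following parts.

- For each node $x$ there is a *router*. It is a copy of $\Gamma(r,qr,1)$ in which each source is completed to a triangle by two new vertices. Its columns are indexed, in lexicographic order, by the pairs $(a,e)$ with $a\in[q]$ and $e$ a constraint at $x$.
- For each such triple $(x,a,e)$ there is a *lane*, which is a path $v_1v_2\cdots v_{2q}$. We join $v_1$ to the port of column $(a,e)$ in the router of $x$. We also join $v_1$ to an unreserved port of column $(x,a)$ in $C$, using these $r$ ports in left-to-right order. The *label* of the lane is $(x,a)$.

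Draw the chooser at the top, the routers upside down at the bottom, and the lanes in between. The ports used on the two sides come in the same order, so $G$ is planar. It is connected and has maximum degree three. Since $n$ is even, $C$ has odd order and the remaining vertices are even in number.

The set $P$ contains the chooser pairs. In addition, for each constraint $e$ with ends $x,x'$ and each allowed $(a,a')$, it contains the pair formed by $v_{2a'}$ of lane $(x,a,e)$ and $v_{2a}$ of lane $(x',a',e)$. The pairs of $P$ are disjoint.

*Stabilizers from assignments.* Let $\sigma$ be any assignment, and call the lanes $(x,\sigma(x),e)$ chosen. Start with $F_\sigma$. For each constraint $e$, add one pair joining even-indexed vertices of its two chosen lanes, and take this pair from $P$ if $\sigma$ satisfies $e$. The resulting set $F$ has size $k$.

Extend the outcome of Lemma 4 as follows. Routers and chosen lanes get value $1/2$. Each other lane gets values $1,0,\dots,1,0$ and is matched within itself. In a chosen lane, match $v_1$ to its router port and use the pair of $F$. What remains of the lane is two paths of even order, possibly empty, which we match perfectly. In each router, $r$ ports are now covered. The rest has a perfect matching, given by Lemma 3 and one edge of each triangle.

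Every edge of $G$ between different parts is incident to the first vertex of a lane. Either that vertex has value $1$, or both ends have value $1/2$. Thus the outcome is stable, and $F$ is a stabilizer. If $\sigma$ satisfies all constraints, then $F\subseteq P$.

*Sparse instances.* Suppose that the instance is $(1,\alpha)$-sparse. It suffices to bound $|F\setminus P|$ for a minimal stabilizer $F$. Lemma 5 applies, and we take $\Lambda$ from it.

We first select $r$ *witnesses* for each node $x$. Each is a vertex that is exposed by $M$ or covered by $F$. Let the router of $x$ have $\mu$ minus vertices. Deleting them from the router leaves $\mu+r$ odd components, namely $\mu$ plus vertices and $r$ triangles. So $r$ of these components are not joined by $M$ to a minus vertex of this router. For each of them, one of the following holds.

- It contains a vertex exposed by $M$ or covered by $F$. We select such a vertex.
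- It is a port matched to the vertex $v_1$ of its lane. Then the odd set $\{v_2,\dots,v_{2q}\}$ contains a vertex exposed by $M$ or covered by $F$, and we select one.

This gives $nr=2m$ distinct witnesses, with at most one in each lane. At most $n+1$ of them are exposed. We next count those covered by $F\cap P$, all of which lie in lanes.

Call a lane *exceptional* if its label is not in $\Lambda$ and it meets an edge of $F$. Its first vertex has a neighbor in $I$, and so lies in $J$. By Lemma 1 the lane is not contained in $I\cup J$, so its balance is positive by (B1) and (B3). All lanes and routers have non-negative balance, and the total is at most $n$. Hence there are at most $n$ exceptional lanes. They meet at most $qn$ pairs of $P$, which cover at most $2qn$ witnesses.

Consider any other witness covered by $F\cap P$, say in lane $(x,a,e)$. Both lanes of its pair have labels in $\Lambda$. Thus $(x,a)\in\Lambda$, and $\Lambda$ covers $e$. Let $\lambda_x$ be the number of labels of $x$ in $\Lambda$, and let $c_x$ be the number of covered constraints at $x$. The number of these witnesses is at most
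$$\sum_x\min\{r,\lambda_xc_x\}\le\sum_x\sqrt{r\lambda_xc_x}\le\Big(r\sum_x\lambda_x\sum_xc_x\Big)^{1/2}\le\sqrt{rn\cdot2\alpha m}=\varepsilon m,$$
by the Cauchy–Schwarz inequality, the bound $|\Lambda|\le n$, and sparsity.

All remaining witnesses are covered by $F\setminus P$. Therefore
$$2|F\setminus P|\ge2m-(n+1)-2qn-\varepsilon m.$$
The choice of $r$ gives $(q+2)n\le\varepsilon m/2$, and so
$$|F\setminus P|\ge k-(q+2)n-\frac{\varepsilon m}{2}\ge(1-\varepsilon)k.\qquad\square$$

COROLLARY 1. *The following hold even if $G$ is connected, planar, and of maximum degree three.*

1. *For every rational $W>1$, it is **NP**-hard to approximate a minimum-weight stabilizer within any constant smaller than $W$. The weights may be taken from an ultrametric on $V$ with non-zero distances $1$ and $W$.*
2. *For every polynomial $\pi$, ratio $2^{\pi(|V|)}$ is **NP**-hard, even if the vertices are distinct integers and $w(\{u,v\})=|u-v|$.*
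3. *Given $G$ and a supergraph $H$ on the same vertex set, it is **NP**-complete to decide whether some stable graph $G'$ satisfies $G\subseteq G'\subseteq H$.*

PROOF. Give distance $1$ to the pairs in $P$ and distance $W$ to all other pairs. This is an ultrametric because the pairs of $P$ are disjoint. The optimum is at most $k$ in the first case of Theorem 1, and at least $(1-\varepsilon)Wk$ in the second. This proves the first claim.

For the second, take $\varepsilon=1/2$. Place each pair of $P$ on consecutive integers, and keep all other distances at least $2^{\pi(|V|)+2}$. The coordinates have polynomially many bits.

For the third, take $H=G+P$. The problem is in **NP** because stability can be tested in polynomial time. □

## 4. EDGE ADDITION WITH DISTANCE WEIGHTS

Now let $G$ be connected, and let the weight of a non-edge be the distance between its ends in $G$. Every weight is at least two. So the weight-blind algorithm has ratio at most half the diameter.

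THEOREM 2. *Consider edge addition with distance weights.*

1. *For every integer $D\ge2$, any constant ratio smaller than $D$ is **NP**-hard on graphs of diameter at most $2D$.*
2. *For every $\varepsilon\in(0,1)$, ratio $|V|^{1-\varepsilon}$ is **NP**-hard on connected graphs.*
3. *For every fixed $\ell\ge2$, it is **NP**-complete to decide whether a connected graph has a stabilizer consisting of pairs at distance at most $\ell$.*

PROOF. Apply Lemma 2 with $t=1$ and $\alpha\le1/5$, and take $r\ge1/\alpha$. Then $n\le2\alpha m$. Put $L=D-1$, and let $p$ be the odd number in $\{L,L+1\}$.

Start with the chooser $C$. For each constraint $e$ with ends $x,x'$, add two *twin gadgets*. Each consists of a triangle and, for every allowed $(a,a')$, a lane $v_1\cdots v_{2L}$. Join $v_p$ to all three vertices of the triangle. Join $v_1$ to a port of column $(x,a)$ and to a port of column $(x',a')$. Finally, add an edge $\{z,z'\}$, and join $z$ to all of $C$ and to both ends of every lane. The resulting graph $G$ has odd order.

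*Distances.* Every lane vertex is within distance $L$ of $z$. Hence every vertex is within distance $D$ of $z$, and the diameter is at most $2D$. A path from a triangle to a vertex outside its gadget must follow some lane from $v_p$ to an end. Its length is therefore at least
$$2+\min\{p-1,\,2L-p\}=D.$$
No edge joins two gadgets, so the triangles of distinct gadgets are at distance at least $2D$.

*A stabilizer always exists.* Take $F_\sigma$ for any $\sigma$, and add one edge between each two twin triangles. Extend the outcome of Lemma 4 by matching twin triangles perfectly with values $1/2$. Match each lane within itself with values $1,0,\dots,1,0$. Match $z$ to $z'$, with values $1$ and $0$. This outcome is stable.

*Satisfiable instances.* Let $\sigma$ satisfy all constraints. In each gadget, choose the lane of $(\sigma(x),\sigma(x'))$. Modify the previous solution by joining the last vertices of twin chosen lanes instead of the triangles.

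Give the chosen lanes value $1/2$. In each of them, match $v_p$ to a triangle vertex, and match the other two triangle vertices together. Use the new edge at $v_{2L}$, and match the even-order paths $v_1\cdots v_{p-1}$ and $v_{p+1}\cdots v_{2L-1}$ perfectly. The ports adjacent to $v_1$ have value $1/2$, so the outcome is stable. All $m+n/2$ added pairs have $z$ as a common neighbor. Their total weight is
$$2m+n\le2m(1+\alpha).$$

*Sparse instances.* Let the instance be $(1,\alpha)$-sparse, let $F$ be a minimal stabilizer, and apply Lemma 5. At most $n$ gadgets have positive balance. So at least $2(1-\alpha)m-n\ge2m(1-2\alpha)$ gadgets have balance zero and belong to a constraint not covered by $\Lambda$.

In such a gadget, the triangle and every lane have balance zero. The first vertex of each lane has a neighbor in $I$. By (B3) all its lanes lie in $I\cup J$, while its triangle avoids $I\cup J$ by (B2). By Lemma 1, $M$ matches some vertex of the triangle to a vertex outside the gadget. This edge belongs to $F$ and has weight at least $D$. If it serves two triangles, its weight is at least $2D$. Hence
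$$w(F)\ge2m(1-2\alpha)D.$$

The ratio between the two cases is at least $D(1-2\alpha)/(1+\alpha)$. Taking $\alpha$ small proves the first claim.

For the second, take $\alpha=1/5$, which gives ratio $D/2$. We have $|V|\le cD$ for an integer $c$ that is polynomial in $n$ and independent of $D$. With $D=(2c)^{\lceil1/\varepsilon\rceil}+1$, the reduction is polynomial and $D/2>cD^{1-\varepsilon}\ge|V|^{1-\varepsilon}$.

For the third, take $D=\ell+1$. Pairs at distance two suffice for satisfiable instances, whereas sparse instances need a pair at distance at least $D$. Membership in **NP** is as in Corollary 1. □

## 5. VERTEX REMOVAL AND VERTEX ADDITION

Let $w$ be a positive weight function on $V$. In weighted vertex removal, deleting $v$ costs $w(v)$. No weighted form of vertex addition is defined in [13]. We charge $w(v)$ for each edge that joins a new vertex to $v\in V$.

The two problems are equivalent. If $G-X$ is stable, attach a new leaf to each $v\in X$, match it to $v$, and give $v$ value one. This stabilizes $G$ at cost $w(X)$. Conversely, take a stable outcome of an enlarged graph, and delete the new vertices together with the set $X$ of their partners in $V$. A stable outcome of $G-X$ remains, and the enlargement costs at least $w(X)$. In particular, Proposition 2 gives ratio $W$ for both problems when the spread is at most $W$.

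THEOREM 3. *For every rational $W>1$, weighted vertex removal and weighted vertex addition with weights in $\{1,W\}$ are **NP**-hard to approximate within any constant smaller than $W$.*

The proof replicates vertices to make a neighborhood expensive, a device used in [13, Lemma 5] and in [6].

PROOF. It suffices to treat removal. Let $s$ be a large even integer. Apply Lemma 2 with $t=Ws$ and $\alpha=1/s$, and take $r=s\kappa$ for an integer $\kappa$.

Create $\kappa$ *guards* for each label. For each constraint $e$, create a triangle with a distinguished vertex $\tau_e$. For each allowed pair $(a,a')$ of $e$, create a *connector*. It is adjacent to $\tau_e$, to a leaf of its own, and to all guards of $(x,a)$ and $(x',a')$, where $x,x'$ are the ends of $e$. Guards and leaves have weight $1$. All other vertices have weight $W$.

Suppose that $\sigma$ satisfies every constraint. It selects one connector per constraint. Delete the leaves of these connectors and the guards of the labels $(x,\sigma(x))$. Match each selected connector together with its triangle, with values $1/2$. Match every other connector to its leaf, with values $1$ and $0$. Give value $0$ to the remaining guards. This outcome is stable, and the cost is $m+n\kappa=(1+2/s)m$.

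Now suppose that the instance is $(t,\alpha)$-sparse. Let $X$ be a vertex-removal stabilizer with $w(X)<Wm$, and let $(M,y)$ be a stable outcome of $G-X$. Let $U$ be the set of remaining connectors of value less than one. Let $\Lambda$ be the set of labels whose guards have a neighbor in $U$.

Consider a guard of a label in $\Lambda$, or the leaf of a connector in $U$. It is either deleted, or has positive value and is therefore matched into $U$. Hence $\kappa|\Lambda|+|U|\le|X|+|U|$. It follows that $|\Lambda|\le Wm/\kappa\le tn$, and so $\Lambda$ covers at most $m/s$ constraints.

Suppose that $X$ misses the triangle of $e$. If no edge of $M$ left this triangle, the outcome would restrict to a stable outcome of a triangle, which is impossible. So $\tau_e$ is matched to a connector. The other two triangle vertices cannot both be exposed, so they are matched together, and one has value at most $1/2$. Thus $y(\tau_e)\ge1/2$, the connector lies in $U$, and $\Lambda$ covers $e$.

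Consequently $X$ meets at least $(1-1/s)m$ triangles. Every vertex-removal stabilizer thus has weight at least $(1-1/s)Wm$. The ratio between the two cases tends to $W$ as $s$ grows. □

This reduction also shows that, for fixed $W$ and general graphs, the threshold for edge addition does not depend on odd order.

COROLLARY 2. *For every rational $W>1$, edge addition with weights in $\{1,W\}$ is **NP**-hard to approximate within any constant smaller than $W$ on graphs of even order.*

PROOF. Take the graph above, and add an isolated vertex of weight $W$ if its order is odd. Give each non-edge $\{u,v\}$ weight $\max\{w(u),w(v)\}$.

In the satisfiable case, the deleted set $X$ is independent and has even size, and its neighbors have value at least $1/2$. Keep its vertices, pair them by new matching edges, and give them value $1/2$. This costs $w(X)/2$.

Conversely, let $(M,y)$ be a stable outcome of $G+F$, and let $X$ be the set of ends of $F\cap M$. The outcome restricts to a stable outcome of $G-X$, and $w(F)\ge w(X)/2$. So the gap is preserved. □

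## 6. BREAKING TIES BY WEIGHT

The edge-addition algorithm of [13] returns an arbitrary minimum-size stabilizer. We show that the cheapest one can be returned instead. By Corollary 1, this does not improve the worst-case ratio $W$ unless **P** = **NP**.

THEOREM 4. *Suppose that $G$ has an edge-addition stabilizer. For any non-negative weights, one of minimum weight among those of minimum size can be found in polynomial time.*

The *surplus* $\operatorname{sur}(S)=|S|-|N(S)|$ is supermodular. Hence, for each $Z\subseteq V$, it has a unique minimal maximizer $I_Z$ among the subsets of $Z$. This set is contained in every other such maximizer, and can be computed in polynomial time [11].

**Algorithm for breaking ties**

**Step 1.** Compute $I_Z$ for $Z=V$ and for every $Z=V\setminus\{z\}$. Put $R_Z=V\setminus(I_Z\cup N(I_Z))$.

**Step 2.** Whenever $|R_Z|$ is even, find a perfect matching of the complete graph on $R_Z$ that minimizes first the number and then the weight of its non-edges of $G$. Let $F_Z$ be the set of these non-edges.

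**Step 3.** Return a cheapest $F_Z$ among those that are stabilizers of size $\lceil d(G)\rceil$.

PROOF OF THEOREM 4. Step 2 is a minimum-weight perfect matching problem, so the algorithm runs in polynomial time. Let $F$ be an optimal solution. It is a minimal stabilizer, so Lemma 1 applies.

Let $\delta$ be the maximum surplus. A fractional matching has total degree at most $|N(S)|$ on any set $S$, and so $\delta\le|V|-2\nu_f(G)$. Therefore
$$\operatorname{sur}(I)=|V|-2|M|\ge|V|-2\nu(G)-2\lceil d(G)\rceil\ge\delta-1.$$
For every $I'\subseteq I$, the matching $M$ matches $J\setminus N(I')$ into $I\setminus I'$. Thus $\operatorname{sur}(I')\le\operatorname{sur}(I)$, with equality only if these two sets are matched perfectly.

We claim that $I$ maximizes the surplus over the subsets of some $Z$ from Step 1. If $\operatorname{sur}(I)=\delta$, take $Z=V$. Otherwise $I_V\not\subseteq I$, and we pick $z\in I_V\setminus I$. Every set of surplus $\delta$ contains $z$, so $Z=V\setminus\{z\}$ works.

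For this $Z$, we have $I_Z\subseteq I$ with equal surplus. Hence $M$ matches $N(I_Z)$ into $I_Z$, and contains a perfect matching of $R_Z$ whose non-edges are exactly $F$. Replace that perfect matching by the one from Step 2. With values $0$ on $I_Z$, $1$ on $N(I_Z)$ and $1/2$ on $R_Z$, we obtain a stable outcome of $G+F_Z$. Step 2 gives $|F_Z|\le|F|$, and equality holds because $F$ has minimum size. Thus $w(F_Z)\le w(F)$. □
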